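# A Short Proof of the Regret Bound for the Contextual Combinatorial Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qin, Chen and Zhu introduced the C²UCB algorithm and showed that its α-regret after $n$ rounds is $\tilde O(\sqrt n)$. The usual proof imports a concentration theorem for self-normalized vector martingales and adds a determinant estimate for batched updates.

We give a one-page proof that uses neither. A single scalar, the running sum of the leverages of the observed arms, controls both the estimation error and the cost of exploration. The only probabilistic tools are Hoeffding's lemma and Ville's inequality. The proof covers every regularization parameter, permits less exploration, and lowers the constant $64$ to $8$ in the original setting. The printed theorem omits two hypotheses that its proof uses, and misstates one factor of the bound that its proof derives. We show by examples that all three corrections are needed.

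## 1 Introduction

In a contextual combinatorial bandit, a learner repeatedly selects a set of arms, each described by a feature vector, and sees a noisy linear score for every selected arm. The value of the set can be a nonlinear function of the scores and features. Qin, Chen and Zhu [11] proposed this model for recommending diverse lists of items to a new user. Their main result [11, Theorem 4.1] bounds the regret of an optimistic algorithm called C²UCB.

An analysis of this algorithm must show that the confidence intervals are valid and that their total width is small. These two tasks are normally handled by different arguments. The first mixes an $\mathbb R^d$-indexed family of supermartingales against a Gaussian density. The second tracks a determinant through updates of high rank.

Both tasks become elementary if the observations are read one at a time and each feature vector is measured against the design matrix *that already contains it*. We call the resulting squared norm its leverage. The squared estimation error grows by at most the leverage, up to a scalar fluctuation. The squared confidence width is at most a fixed multiple of the same leverage. One bound on the sum of the leverages therefore completes both tasks.

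This paper makes three contributions. (i) We give a complete proof of the regret bound along these lines (Section 4). (ii) We deduce the bound derived in [11], for the same algorithm, parameters and confidence level, and also the differently worded bound printed there, under the conditions given in Section 5. (iii) We show that the printed statement is false when read literally (Section 6). Our hypotheses are no stronger than those used in the original proof.

## 2 Related Work

The analysis in [11] quotes the confidence ellipsoid of Abbasi-Yadkori et al. [1], which is proved by the method of mixtures (see also [9, Chapter 20]). Its batched determinant lemma uses an incorrect identity, which Oetomo et al. [10] replaced by an inequality obtained from an eigenvalue expansion. Takemura and Ito [13] and Takemura et al. [14] treated small regularization and improved the dependence on the size of the super arms, working with the same confidence radius. A variant of our comparison of design matrices within a round appears in [13].

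Confidence ellipsoids have also been obtained without mixtures, and we do not claim that idea. Dani et al. [6] used a recursion for the squared estimation error. They controlled it with Freedman's inequality, an induction and a union bound over time, and their radius is larger than the one needed here. Dekel et al. [7] and Abbasi-Yadkori et al. [2] derived confidence sets from regret bounds for online regression. Rakhlin and Sridharan [12] developed the general link between regret and martingale tails. Closest to our concentration step, Chen et al. [5] derive self-normalized inequalities from a regression regret bound and a scalar exponential supermartingale.

The algebra in our Lemma 4.2 is the one-step estimate for the Vovk–Azoury–Warmuth forecaster [3, 16], applied to the noise. Lemma 4.1 is the classical potential bound from the same analysis [4, Chapter 11]. We prove both in full.

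Our contribution is to arrange these ideas so that the rest of the machinery drops out. Compared with [1, 10, 11], there is no mixture, Gaussian integral or batched determinant lemma. Compared with the reductions to online regression, there is no auxiliary prediction game or optimization over comparators. The regularization bias also needs no separate estimate, because it is the initial value of the recursion. In exchange we use the boundedness of the scores, which the theorem of [11] assumes, whereas mixtures also handle unbounded sub-Gaussian noise.

## 3 Contextual Combinatorial Bandit

There are $m$ arms. Round $t$ presents features $\mathbf X_t=\{\mathbf x_t(i)\}_{i\in[m]}$ in $\mathbb R^d$ and a family $\mathcal S_t\subseteq 2^{[m]}$ of *super arms*. Both may depend on the past. Let $k\le m$ bound the sizes of all super arms. The learner picks $S_t\in\mathcal S_t$ and sees the scores

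$$r_t(i)=r_t^*(i)+\epsilon_t(i)\quad(i\in S_t),\qquad\text{where } r^*_t(i)=\theta_*^T\mathbf x_t(i)$$

and $\theta_*$ is a fixed unknown vector. The expected reward is $f_{\mathbf r_t^*,\mathbf X_t}(S_t)$. As in [11], $f$ has the following properties for every $\mathbf X$ and every super arm $U$.

**Monotonicity.** If $\mathbf r\le\mathbf r'$ coordinatewise, then $f_{\mathbf r,\mathbf X}(U)\le f_{\mathbf r',\mathbf X}(U)$.

**Lipschitz continuity.** For all $\mathbf r,\mathbf r'$, we have $|f_{\mathbf r,\mathbf X}(U)-f_{\mathbf r',\mathbf X}(U)|\le C\sqrt{\sum_{i\in U}(r(i)-r'(i))^2}$.

Write $\mathrm{opt}_t(\mathbf r)=\max_{U\in\mathcal S_t}f_{\mathbf r,\mathbf X_t}(U)$. For a fixed $0<\alpha\le1$, an oracle takes any score vector $\mathbf r$ and returns some $U\in\mathcal S_t$ with $f_{\mathbf r,\mathbf X_t}(U)\ge\alpha\,\mathrm{opt}_t(\mathbf r)$. The α-regret of round $t$ is

$$\mathrm{Reg}^\alpha_t=\alpha\,\mathrm{opt}_t(\mathbf r_t^*)-f_{\mathbf r_t^*,\mathbf X_t}(S_t).$$

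**Zero-mean noise.** List the observed feature–score pairs as $(\mathbf x_1,r_1),(\mathbf x_2,r_2),\dots$, round by round and in order of arm index within a round. If the list is finite, pad it with zeros. Put $\epsilon_j=r_j-\theta_*^T\mathbf x_j$, and let $\mathcal F_{j-1}$ be generated by the first $j-1$ pairs together with $\mathbf x_j$. We take "zero-mean" to mean

$$\mathbb E[\epsilon_j\mid\mathcal F_{j-1}]=0.\tag{3.1}$$

The theorem of [1] invoked in [11] requires this condition. It holds, for example, if the noises of a round are independent and centered given everything up to the choice of $S_t$.

## 4 Algorithm and α-Regret Analysis

We write $\|\mathbf a\|_{\mathbf M}^2=\mathbf a^T\mathbf M\mathbf a$. The algorithm takes a regularization parameter $\lambda>0$ and exploration parameters $\alpha_t>0$.

**Algorithm 1** (C²UCB [11]). Start from $\mathbf V_0=\lambda\mathbf I$ and $\mathbf b_0=\mathbf 0$. In round $t$:

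1. Compute $\hat\theta_t=\mathbf V_{t-1}^{-1}\mathbf b_{t-1}$.
2. Give each arm the index $\hat r_t(i)=\hat\theta_t^T\mathbf x_t(i)+\alpha_t\|\mathbf x_t(i)\|_{\mathbf V_{t-1}^{-1}}$.
3. Play the super arm $S_t$ that the oracle returns for $\hat{\mathbf r}_t$.
4. Set $\mathbf V_t=\mathbf V_{t-1}+\sum_{i\in S_t}\mathbf x_t(i)\mathbf x_t(i)^T$ and $\mathbf b_t=\mathbf b_{t-1}+\sum_{i\in S_t}r_t(i)\mathbf x_t(i)$.

(In step 2, the pseudocode of [11] has $\mathbf V_t$, which is not yet defined. Its analysis uses $\mathbf V_{t-1}$.)

**Theorem 4.1.** *Suppose that $\|\theta_*\|_2\le S$, $\|\mathbf x_t(i)\|_2\le1$ and $r_t(i)\in[0,1]$ for all $t$ and $i$. Let $0<\delta<1$ and $L_t=d\log(1+tk/(d\lambda))$. Run C²UCB with any nondecreasing sequence $(\alpha_t)$ such that*

$$\alpha_t^2\ge\lambda S^2+\log(1/\delta)+L_t.\tag{4.1}$$

*Then, with probability at least $1-\delta$, simultaneously for all $n\ge1$,*

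$$\sum_{t=1}^n\mathrm{Reg}_t^\alpha\le2C\alpha_n\sqrt{(1+k/\lambda)\,n\,L_n}.\tag{4.2}$$

The proof in [11] requires $\lambda\ge k$. In that case (4.2) is at most $C\alpha_n\sqrt{8nd\log(1+nm/(d\lambda))}$, which is the bound derived there with $8$ in place of $64$.

### 4.1 Proof of Theorem 4.1

We use two textbook facts about real random variables.

- *Hoeffding's lemma* [8]. If $\epsilon$ has mean zero and lies in an interval of length one, then $\mathbb Ee^{s\epsilon}\le e^{s^2/8}$ for all real $s$.
- *Ville's inequality* [15], [9, Theorem 3.9]. A nonnegative supermartingale $(Z_j)$ with constant $Z_0>0$ satisfies $\sup_jZ_j\le Z_0/\delta$ with probability at least $1-\delta$.

Along the list of observations, define

$$\mathbf A_j=\lambda\mathbf I+\sum_{l\le j}\mathbf x_l\mathbf x_l^T,\qquad \mathbf u_j=-\lambda\theta_*+\sum_{l\le j}\epsilon_l\mathbf x_l.$$

The leverage of observation $j$ is $h_j=\|\mathbf x_j\|^2_{\mathbf A_j^{-1}}$. Let $H_j=h_1+\dots+h_j$.

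**Lemma 4.1.** *For all $j\ge0$, we have $H_j\le d\log(1+j/(d\lambda))$.*

*Proof.* The matrix $\mathbf A_l^{-1}\mathbf A_{l-1}=\mathbf I-\mathbf A_l^{-1}\mathbf x_l\mathbf x_l^T$ has determinant $1-h_l\le e^{-h_l}$, since the subtracted matrix has rank at most one and trace $h_l$. Multiply over $l\le j$ and apply the AM–GM inequality to the eigenvalues of $\mathbf A_j$:

$$e^{H_j}\le\det(\mathbf A_j/\lambda)\le\Big(\frac{\operatorname{tr}\mathbf A_j}{d\lambda}\Big)^d\le\Big(1+\frac j{d\lambda}\Big)^d.\qquad\square$$

**Lemma 4.2.** *The sequence $Z_j=\exp\big(\|\mathbf u_j\|^2_{\mathbf A_j^{-1}}-H_j\big)$ is a supermartingale with respect to $(\mathcal F_j)$.*

*Proof.* Put $\mathbf v=\mathbf A_j^{-1}\mathbf u_{j-1}$ and $a=\mathbf x_j^T\mathbf v$. Both are $\mathcal F_{j-1}$-measurable. Then $\mathbf u_j=\mathbf A_j\mathbf v+\epsilon_j\mathbf x_j$ and $\mathbf u_{j-1}=\mathbf A_{j-1}\mathbf v+a\mathbf x_j$. Expanding the two squares gives

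$$\begin{aligned}
\|\mathbf u_j\|^2_{\mathbf A_j^{-1}}&=\|\mathbf v\|^2_{\mathbf A_j}+2a\epsilon_j+\epsilon_j^2h_j,\\
\|\mathbf u_{j-1}\|^2_{\mathbf A_{j-1}^{-1}}&\ge\|\mathbf v\|^2_{\mathbf A_{j-1}}+2a^2=\|\mathbf v\|^2_{\mathbf A_j}+a^2.
\end{aligned}$$

Given $\mathcal F_{j-1}$, the noise $\epsilon_j$ has mean zero and lies in an interval of length one. In particular $\epsilon_j^2\le1$, so subtracting gives $Z_j\le Z_{j-1}e^{2a\epsilon_j-a^2}$. By Hoeffding's lemma, the last factor has conditional mean at most $e^{a^2/2-a^2}\le1$. $\square$

*Proof of Theorem 4.1.* We have $Z_0\le e^{\lambda S^2}$. By Ville's inequality, with probability at least $1-\delta$, we have $Z_j\le e^{\lambda S^2}/\delta$ for all $j$. We work on this event.

Let $N_t\le tk$ count the observations in the first $t$ rounds. For $j=N_{t-1}$ we have $\mathbf A_j=\mathbf V_{t-1}$ and $\mathbf u_j=\mathbf b_{t-1}-\mathbf V_{t-1}\theta_*=\mathbf V_{t-1}(\hat\theta_t-\theta_*)$. Lemma 4.1 and (4.1) therefore give

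$$\|\hat\theta_t-\theta_*\|^2_{\mathbf V_{t-1}}=\log Z_j+H_j\le\lambda S^2+\log(1/\delta)+L_t\le\alpha_t^2.$$

By Cauchy–Schwarz, $0\le\hat r_t(i)-r_t^*(i)\le2\alpha_t\|\mathbf x_t(i)\|_{\mathbf V_{t-1}^{-1}}$ for every arm $i$. Monotonicity and the oracle guarantee give

$$\alpha\,\mathrm{opt}_t(\mathbf r_t^*)\le\alpha\,\mathrm{opt}_t(\hat{\mathbf r}_t)\le f_{\hat{\mathbf r}_t,\mathbf X_t}(S_t).$$

For an observation $j$ made in round $t$, we have $\mathbf A_j\preceq\mathbf V_{t-1}+k\mathbf I\preceq(1+k/\lambda)\mathbf V_{t-1}$, and hence $\|\mathbf x_j\|^2_{\mathbf V_{t-1}^{-1}}\le(1+k/\lambda)h_j$. Lipschitz continuity now yields

$$\mathrm{Reg}_t^\alpha\le f_{\hat{\mathbf r}_t,\mathbf X_t}(S_t)-f_{\mathbf r^*_t,\mathbf X_t}(S_t)\le2C\alpha_t\sqrt{(1+k/\lambda)(H_{N_t}-H_{N_{t-1}})}.$$

Sum over $t\le n$, using $\alpha_t\le\alpha_n$ and Cauchy–Schwarz. The total is at most $2C\alpha_n\sqrt{(1+k/\lambda)nH_{N_n}}$, and $H_{N_n}\le L_n$ by Lemma 4.1. $\square$

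## 5 Application: The Bounds of Qin, Chen and Zhu

Three quantities appear in [11]:

$$\begin{aligned}
B_n&=C\sqrt{64nd\log(1+nm/(d\lambda))},\\
\rho_n&=\sqrt\lambda S+\sqrt{d\log\big((1+nm/\lambda)/\delta\big)},\\
\gamma_n&=\sqrt\lambda S+\sqrt{2\log(1/\delta)+d\log(1+nm/(d\lambda))}.
\end{aligned}$$

That paper sets $\alpha_t=\rho_t$. Its proof ends with the bound $B_n\rho_n$, while its theorem displays $B_n\gamma_n$. The mismatch can be repaired by changing either the bound or the exploration parameter, and Theorem 4.1 gives both versions.

**Corollary 5.1.** *Under the boundedness assumptions of Theorem 4.1, each of the following holds with probability at least $1-\delta$.*

*(a) If $\lambda\ge k/15$ and $\alpha_t=\rho_t$, the total α-regret is at most $B_n\rho_n$ for all $n$.*

*(b) If $\lambda\ge k/15$ and $\alpha_t=\gamma_t$, it is at most $B_n\gamma_n$ for all $n$.*

*(c) If $\lambda\ge k$ and $\alpha_t=\rho_t$, it is at most $B_n\gamma_n$ for all $n$ with $(1+nm/(d\lambda))^7\ge d/\delta$. If $d\le8$, this holds for all $n$.*

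*Proof.* The case $n=0$ is trivial. Both $(\rho_t)$ and $(\gamma_t)$ are increasing, and they satisfy (4.1) because $k\le m$ and $d\ge1$. For $\lambda\ge k/15$ we have $4(1+k/\lambda)\le64$, which proves (a) and (b).

In (c), the bound (4.2) is at most $B_n\rho_n/\sqrt8$, so it suffices to check that $\rho_n\le\sqrt8\,\gamma_n$. Put $y=nm/\lambda$. Under the condition on $n$, this follows from $(1+y)/\delta\le(d/\delta)(1+y/d)\le(1+y/d)^8$. For $d\le8$, it follows from $(1+y)\le(1+y/d)^8$ and $d\log(1/\delta)\le16\log(1/\delta)$. $\square$

In the movie recommendation problem of [11], the reward of a set of $k$ movies is the sum of their scores plus a diversity term that does not involve the scores. It is monotone and Lipschitz with $C=\sqrt k$. With $\lambda=k$, Theorem 4.1 bounds the α-regret by $\alpha_n\sqrt{8knd\log(1+n/d)}$.

## 6 Counterexamples

The examples below are not needed for the proof. They show why the literal text of [11, Theorem 4.1] has to be amended. Each uses the reward $\sum_{i\in U}r(i)$, an exact oracle, $C=\sqrt k$, $S=1$ and $\alpha_t=\rho_t$. We write $\mathbf e_i$ for the standard basis vectors.

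### 6.1 The Factor $\gamma_n$ Does Not Match the Parameter $\rho_t$

Let $d$ be even, $m=d$, $k=\lambda=1$ and $\delta=e^{-d}$. The super arms are the singletons, arm $i$ has feature $\mathbf e_i$, $\theta_*=\mathbf e_1$, and there is no noise. Note that $\rho_t\ge d$.

Take $n=(d-1)d^2/4$. At the start of each round $t\le n$, some arm other than arm 1 has been played fewer than $d^2/4$ times, so its index is at least $2\rho_t/d$. Once arm 1 has been played $d^2$ times, its index is below $1+\rho_t/d\le2\rho_t/d$. The regret is therefore at least $n-d^2=\Omega(d^3)$. For large $d$ this exceeds $B_n\gamma_n=O(d^{5/2}\log d)$.

### 6.2 The Bound Fails for Small $\lambda$

Let $d=2$, $m=2k$, $\lambda=1$, $\delta=1/2$ and $\theta_*=\mathbf e_2$, with no noise. There are two disjoint super arms of size $k$. Arms in the first have feature $\mathbf e_1$, and arms in the second have feature $\mathbf e_2/2$.

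In round 1 the algorithm plays the first super arm and incurs regret $k/2$. Both $B_1\rho_1$ and $B_1\gamma_1$ are $O(\sqrt k\log k)$, so both bounds fail for large $k$.

### 6.3 The Noise Cannot Be Arbitrarily Dependent Within a Round

Let $d=2$, $m=2k$, $\lambda=k$, $\delta=2^{-64}$ and $\theta_*=(1/2,1/4)^T$. There are again two disjoint super arms of size $k$, now with features $\mathbf e_1$ and $\mathbf e_2$. The second is noiseless. Whenever the first is played, one fresh fair coin in $\{0,1\}$ gives the score of all its arms. Each noise term is centered given the earlier rounds, but (3.1) fails.

Fix $n$, and take $k$ so large that $\rho_n,\gamma_n\le2\sqrt k$. This is possible because $m/\lambda=2$. We also have $\rho_t\ge\sqrt k$. After $p$ plays of the second super arm, each of its arms therefore has index at least

$$\frac p{4(1+p)}+\frac1{\sqrt{1+p}}>\frac14.$$

With probability $2^{-63}>\delta$, the first 63 coins are zero. In that case, after 63 plays, each arm of the first super arm has index at most $2\sqrt k/\sqrt{64k}=1/4$. That super arm is then not played again through round $n$, and the regret is at least $k(n-63)/4$.

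Both $B_n\rho_n$ and $B_n\gamma_n$ are at most $2k\sqrt{128n\log(1+n)}$, which is smaller when $n$ is large.

## 7 Conclusion

The regret bound for C²UCB follows from one scalar supermartingale and one bound on the cumulative leverage. That bound is used twice, first for the confidence radius and then for the sum of the widths. The argument recovers the guarantee derived by Qin, Chen and Zhu with a smaller constant and makes its dependence on the regularization explicit.
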